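\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{note}{Remark}[section]
\newcommand{\bprf}{{\em Proof: }}
\newcommand{\eprf}{\hfill $\Box$}

\begin{document}
\title{A Four-Thirds Law for Streaming Codes over the Gilbert-Elliott Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Streaming codes for the Gilbert-Elliott (GE) channel are usually designed for a sliding-window model of that channel. Vajha et al.\ bounded the block-erasure probability of such designs and observed that they can outperform MDS codes of the same rate and delay. We determine the largest factor by which any code without feedback can improve the exponent of the loss probability. Suppose that an MDS code of length $\tau+1$ fails with probability $p$ over a stationary GE channel. We show that every streaming code of the same rate and of delay $\tau$ loses packets with probability at least $(2\tau+2)^{-11}p^{4/3}$, whatever the four channel parameters. Up to the same polynomial factor, no such code outperforms the MDS code of twice the length. The constants $4/3$ and $2$ are best possible at every rational rate, on channels whose transition probabilities depend on $\tau$. On these channels, the best guarantee offered by the sliding-window model misses the entire gain. For reversible hidden Markov channels with any number of states, the bound holds with exponent $2$ in place of $4/3$, and this exponent is approached with three states at low rates.
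\end{abstract}

\section{Introduction}

Interactive applications cannot wait for retransmissions, so lost packets have to be recovered by coding within a fixed delay $\tau$. Packet losses tend to cluster, and the Gilbert-Elliott (GE) channel \cite{gilbert,elliott} is the standard model of this effect. Code design has largely proceeded through an adversarial substitute, the $(a,b,\tau)$ delay-constrained sliding-window (DCSW) channel \cite{Badr}. Here $1\le a\le b\le\tau$, and the erasures in any $\tau+1$ consecutive slots either number at most $a$ or lie in an interval of length $b$. The largest rate at which all these patterns can be corrected in time is $R_{opt}=\frac{\tau+1-a}{\tau+1-a+b}$ \cite{Badr,Fong,Krishnan}. MDS codes attain it when $a=b$.

Vajha, Ramkumar, Jhamtani and Kumar \cite{Vajha} asked how well this substitute approximates the GE channel. They bounded the probability that the GE channel produces a pattern outside the DCSW model, and used the bound to select $(a,b)$. They found that a choice with $b>a$ can do better than an MDS code. This raises two questions. How large can the gain over MDS codes be, if all streaming codes are allowed? How much of that gain can the DCSW model miss? We show that, in the worst case over GE channels and up to factors polynomial in $\tau$, both questions have the same answer: a factor $4/3$ in the logarithm of the loss probability.

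\subsubsection*{Notation}
Throughout, $n=\tau+1\ge2$ is the window length and $N$ denotes a general block length. We write $[n]=\{1,\dots,n\}$, $\bar x=1-x$ and $e_i^j=(e_i,\dots,e_j)$. For a binary word $e$, $w(e)$ is its weight, and $\nu_0(e)$, $\nu_1(e)$ are its numbers of maximal runs of zeros and of ones.

\subsubsection*{Outline}
Section~\ref{sec:back} describes the model, earlier work and our results. Section~\ref{sec:test} reduces lower bounds to the construction of certain erasure processes, and gives a first bound for all reversible channels. Section~\ref{sec:ge} improves this bound for the GE channel. Sections~\ref{sec:esc} and~\ref{sec:three} construct the matching examples, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

\subsubsection{GE Channel}
A hidden Markov erasure channel is driven by a stationary finite Markov chain $(S_t)$ with stationary law $\pi$. Given the states, the erasure indicators $E_t$ are independent, and $E_t=1$ with probability $\epsilon_{S_t}$. We call the channel reversible if the chain is reversible. The GE$(\alpha,\beta,\epsilon_0,\epsilon_1)$ channel has a good state $0$ and a bad state $1$. It moves from $0$ to $1$ with probability $\alpha$ and back with probability $\beta$, where $\alpha+\beta>0$. It is reversible, with $\pi_1=\alpha/(\alpha+\beta)$. We set $\rho=1-\alpha-\beta$.

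\subsubsection{Performance of Streaming Codes}
Over memoryless channels without feedback, Pinsker \cite{Pinsker} and Sahai \cite{Sahai} showed that converse bounds for block codes also limit the error exponent with respect to delay. Leong, Qureshi and Ho \cite{Leong} bounded the decoding probability of time-invariant codes under independent packet erasures. Converses for adversarial channels rest on periodic erasure patterns \cite{Martinian,Badr}, and they bound the rate. For the GE channel, the analyses known to us concern particular families of codes. These include burst-correcting codes \cite{Martinian}, DCSW designs \cite{Vajha}, and random linear streaming codes, for which \cite{Huang} extends the memoryless analysis of \cite{Su}. Badr et al.\ \cite{Robust} observed in simulations that a burst accompanied by an isolated erasure is an important pattern left out by the DCSW model. Codes for such patterns are studied in \cite{Robust,Bhatnagar}.

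\subsection{Problem Setup}

The messages $U_1,U_2,\dots$ are independent of each other and of the channel. Packets belong to a finite alphabet $\mathcal X$ with $|\mathcal X|\ge2$, and $U_t$ is uniform on a set of size $M_t\le|\mathcal X|$. A \emph{streaming code of delay $\tau$} sends in slot $t$ an arbitrary function $X_t$ of $U_1^t$. It forms an estimate $\hat U_t$ from the channel outputs up to slot $t+\tau$. There is no feedback, and we assume neither linearity, time invariance nor finite memory. The rate and the packet erasure probability (PEP) are
\[
R=\liminf_{t_0\to\infty}\frac1{t_0}\sum_{t\le t_0}\frac{\log M_t}{\log|\mathcal X|},\qquad
PEP=\liminf_{t_0\to\infty}\frac1{t_0}\sum_{t\le t_0}P(\hat U_t\ne U_t).
\]
Since $M_t=1$ is allowed, both the diagonal and the horizontal embeddings of \cite{Vajha} are covered.

We use two benchmarks from \cite{Vajha}. The first is the block-erasure probability (BEP) of an $[N,N-a]$ MDS code,
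\[
P_{rand}(N,a)=P\big(w(E_1^N)>a\big).
\]
The second is the BEP assigned there to an $(a,b,\tau)$ embedded scalar code (ESC) of length $N\ge n$. It is denoted by $P_{ESC}(N,a,b,\tau)$, and is defined as the probability that some length-$n$ window of $E_1^N$ violates the DCSW constraint. In particular $P_{ESC}(n,a,a,\tau)=P_{rand}(n,a)$.

\subsubsection*{Our Contributions}
For every GE channel, every $a\in[\tau]$, and every streaming code of delay $\tau$ and rate at least $1-a/n$, Theorem~\ref{thm:main} gives
\[
PEP\ \ge\ (2n)^{-11}\max\big\{P_{rand}(n,a)^{4/3},\ P_{rand}(2n,2a)\big\}.
\]
The polynomial factor does not depend on the channel. The bound therefore covers the rare-burst regime for which streaming codes are built. We know of no earlier comparison of this kind that is uniform over GE channels.

Theorem~\ref{thm:example} shows, at every rational rate and on channels that vary with $\tau$, that neither the exponent $4/3$ nor the length ratio $2$ can be lowered. It also shows that the best BEP of an ESC can be improved to any power less than $4/3$ on these channels. Theorems~\ref{thm:rev} and~\ref{thm:three} show that $4/3$ is a property of two-state channels: over the class of all reversible channels and all rates, the sharp exponent is $2$.

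\section{Computing Lower Bounds from Test Processes}\label{sec:test}

In this section and the next we fix $a\in[\tau]$ and write $p=P_{rand}(n,a)$ and $p_2=P_{rand}(2n,2a)$. Splitting a block into halves shows that $p_2\le2p$.

\subsubsection{Test processes}
A \emph{test process} is a stationary binary process $(Z_t)$ with
\[
P(Z_1=1)\ge\frac an+\frac1{2n^2}.
\]
It erases too many packets to support rate $1-a/n$. Let $\kappa^*\le1$ be the supremum of the numbers $\kappa$ for which some test process satisfies
\begin{equation}\label{eq:dom}
\kappa\,P(Z_1^n=e)\le P(E_1^n=e)\quad\text{for all } e\in\{0,1\}^n.
\end{equation}
Given a code, let $\delta_t(e)$ be the least probability of error in guessing $U_t$ from $U_1^{t-1}$ and $(X_{t+j-1}: j\in[n],\ e_j=0)$. Put
\[
PEP_g=\liminf_{t_0\to\infty}\frac1{t_0}\sum_{t\le t_0}\mathbb E\,\delta_t(E_1^n).
\]
The next lemma is a form of the genie-aided change-of-measure argument of \cite{Pinsker,Sahai}.

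\begin{lem}\label{lem:test}
Every streaming code of delay $\tau$ and rate at least $1-a/n$ satisfies $PEP\ge PEP_g\ge\kappa^*/(36n^4)$.
\end{lem}
\bprf
Packets sent before slot $t$ are functions of $U_1^{t-1}$, and the channel is stationary and independent of the messages. This gives the first inequality.

Now erase packets according to an independent test process that satisfies \eqref{eq:dom}. Let $Y$ be the output up to slot $t_0+\tau$, and put $\delta_t=\mathbb E\,\delta_t(Z_1^n)$. Entropies are in bits. The mutual information $I(U_1^{t_0};Y)$ is at most $\log|\mathcal X|$ times the expected number of unerased packets. By the chain rule and Fano's inequality,
\begin{align*}
\sum_{t\le t_0}\log M_t-(t_0+\tau)\Big(1-\frac an-\frac1{2n^2}\Big)\log|\mathcal X|
&\le\sum_{t\le t_0}H(U_t\mid U_1^{t-1},Y)\\
&\le 3\log|\mathcal X|\sum_{t\le t_0}\sqrt{\delta_t}.
\end{align*}
Here we used that the binary entropy of $\delta$ is at most $2\sqrt\delta$. By concavity of the square root, the lower limit of the averages of $\delta_t$ is at least $1/(36n^4)$. Finally, $\mathbb E\,\delta_t(E_1^n)\ge\kappa\delta_t$ by \eqref{eq:dom}.
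\eprf

\subsubsection{A bound for reversible channels}
Call a block of $n$ states and erasure indicators \emph{heavy} if it contains more than $a$ erasures. Our first test process is a concatenation of heavy blocks. A window meets at most two of them.

\begin{thm}\label{thm:rev}
Over a reversible hidden Markov erasure channel with any number of states, every streaming code of delay $\tau$ and rate at least $1-a/n$ satisfies $PEP\ge P_{rand}(n,a)^2/(288n^4)$.
\end{thm}
\bprf
Assume $p>0$, and let $K(s,s')=P(S_1=s,\ S_n=s',\ w(E_1^n)>a)$. This matrix is symmetric by reversibility, and its entries sum to $p$. We prune it as one does to find a subgraph of large minimum degree. As long as some remaining state $s$ has row sum less than $p\pi_s/4$, delete its row and column. This removes mass at most $p\pi_s/2$. We are left with a set $C$ of states, with row sums $K(s)\ge p\pi_s/4$ and total mass $W\ge p/2$.

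Let $\tilde P$ be the law of a block conditioned on being heavy and having both end states in $C$. Draw a first block from $\tilde P$. Draw each later block from $\tilde P$ conditioned on starting in the state where the previous block ended. Under $\tilde P$ both end states have law $K(s)/W$, so the sequence of blocks is stationary. Two consecutive blocks $\omega,\omega'$ with common state $s$ have probability
\[
\frac{P(\omega)}{W}\cdot\frac{P(\omega')}{K(s)}\le\frac8{p^2}\,P(\omega)\,P(\omega'\mid S_1=s).
\]
Remove the last slot of every block and concatenate the erasure indicators. By the Markov property, the law of two consecutive shortened blocks is at most $8/p^2$ times the law of $E_1^{2\tau}$.

A uniform shift in $\{0,\dots,\tau-1\}$ makes the process stationary. Its erasure density is at least $a/\tau\ge a/n+1/n^2$, and each window of length $n$ lies within two consecutive shortened blocks. Hence $\kappa^*\ge p^2/8$, and Lemma~\ref{lem:test} applies.
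\eprf

\section{Streaming Codes over GE channel}\label{sec:ge}

For a fixed code, $PEP_g$ is a continuous function of the law of $E_1^n$. Thus $PEP_g$, $p$ and $p_2$ are continuous in the GE parameters. In bounding $PEP_g$ we may therefore assume, after relabelling the states if necessary, that
\begin{equation}\label{eq:interior}
0<\alpha,\beta<1,\qquad 0<\epsilon_0\le\epsilon_1<1.
\end{equation}
Set $\lambda=\alpha/\bar\beta$, $\mu=\beta/\bar\alpha$ and
\[
A_i=P\big(S_1=\dots=S_n=i,\ w(E_1^n)>a\big),\qquad i=0,1.
\]

\subsubsection{Repeating a single block}
Repetition of one heavy block suffices unless bursts are rare and their mean length is less than $n$.

\begin{lem}\label{lem:easy}
Assume \eqref{eq:interior}. Then $\kappa^*\ge\max\{A_0,A_1\}$. If $\beta\le1/n$ or $\lambda\ge1/n^2$, then $\kappa^*\ge p/(2n^2)$.
\end{lem}
\bprf
Conditioned on the event defining $A_i$, the word $E_1^n$ is exchangeable. Its periodic extension is a test process that satisfies \eqref{eq:dom} with $\kappa=A_i$.

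Suppose $\beta\le1/n$, and let $B=P(\mathrm{Bin}(n,\epsilon_1)>a)$. A bad state occurs in $[n]$ with probability at most $\pi_1+\tau\pi_0\alpha=\pi_1(1+\tau\beta)\le2\pi_1$. Also $A_1=\pi_1\bar\beta^{\tau}B\ge\pi_1B/3$. Hence $p\le A_0+2\pi_1B\le7\kappa^*$, which suffices.

Now suppose $\beta>1/n$ and $\lambda\ge1/n^2$. For $j\in\{1,2\}$ put
\[
\Gamma_j(s,s')=\frac{P(S_{t+j}=s'\mid S_t=s)}{\pi_{s'}}=
\begin{cases}1-\rho^j,& s\ne s',\\ 1+\rho^j\pi_{1-s}/\pi_s,& s=s'.\end{cases}
\]
Consider words of states and erasure indicators on a cycle of length $\tau+j$. Give each word a mass equal to the product of all transition and emission probabilities around the cycle. This measure is invariant under rotation. Its marginal on $n$ consecutive positions is $P(S_1^n=\sigma,E_1^n=e)\,\Gamma_j(\sigma_n,\sigma_1)$. The words with more than $a$ erasures therefore have total mass
\[
W_j\ge\mathbb E\big[\Gamma_j(S_n,S_1)\,\mathbf 1\{w(E_1^n)>a\}\big].
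\]
Restrict to these words, normalize, and extend periodically. The erasure density is at least $\frac{a+1}{n+1}\ge\frac an+\frac1{2n^2}$. We obtain a test process, and $\kappa^*\ge W_j/\max\Gamma_j$.

If $\rho>0$, then $\min\Gamma_1/\max\Gamma_1=\min\{\lambda,\mu\}\ge1/n^2$, so $\kappa^*\ge p/n^2$. If $\rho\le0$, then $|\rho|\le\min\{\alpha,\beta\}$, which gives $\Gamma_1,\Gamma_2\le2$. Moreover $\Gamma_1\ge1$ off the diagonal and $\Gamma_2\ge1$ on it. So $W_1+W_2\ge p$ and $\kappa^*\ge p/4$.
\eprf

\subsubsection{Stretching a burst}
When bursts are rare, repetition is expensive, because some windows see two bursts. We can lengthen both the bursts and the gaps between them. This makes windows with two bursts lighter and windows with one burst heavier. The next lemma balances the two effects, when a burst costs $x$ and an erasure costs $1$. Its periodic patterns are of the kind used in \cite{Badr} to bound the rate.

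For integers $1\le r\le m$, call a periodic binary sequence \emph{$(m,r)$-dense} if its period is at most $2m$, its density of ones exceeds $(r-1)/m$, and each of its windows of length $m$ has at most three runs.

\begin{lem}\label{lem:stretch}
Let $1\le r\le m$ be integers and let $x\ge0$ be real.
\begin{enumerate}
\item There is an $(m,r)$-dense sequence whose length-$m$ windows $y$ all satisfy $x\nu_1(y)+w(y)\le\frac43(x+r)$.
\item There is an $(m,r)$-dense sequence whose length-$m$ windows $y$ all satisfy $\nu_1(y)\le1$ and $w(y)\le2r-1$.
\end{enumerate}
\end{lem}
\bprf
1) Let $b^*=(x+4r)/3$ and $h^*=b^*-x$, so that $\frac43(x+r)=x+b^*=2x+h^*$. If $b^*\ge m$, take the all-one sequence. Otherwise let $b=\lfloor b^*\rfloor$ and $h=\max\{0,\lfloor h^*\rfloor\}$, and repeat the word $1^b0^{m-h}$.

Since $h\le b<m$, the period lies between $m$ and $2m$. A window with four runs would be longer than a period, so there is none. A window with at most one run of ones has weight at most $b^*$. A window with two runs of ones contains a complete run of zeros, so its weight is at most $h$. In that case $h>0$, and hence $h\le h^*$. This proves the cost bound.

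It remains to check the density. If $h^*<0$, then $x>2r$ and $b\ge2r$, so the density is at least $r/m$. If $h^*\ge0$, the required inequality $b/(m+b-h)>(r-1)/m$ reads
\[
(m-r+1)b+(r-1)h>m(r-1).
\]
As $b>b^*-1$ and $h>h^*-1$, the left side exceeds $mb^*-(r-1)x-m$. It is therefore enough that $m(b^*-r)\ge rx$. Indeed,
\begin{equation}\label{eq:square}
m(b^*-r)\ge b^*(b^*-r)=\frac{(x+4r)(x+r)}9=rx+\frac{(x-2r)^2}9.
\end{equation}

2) If $2r-1\ge m$, take the all-one sequence. Otherwise repeat $1^{2r-1}0^m$, which has density greater than $(2r-1)/(2m)$.
\eprf

\subsubsection{Arbitrary erasure probabilities}
Lemma~\ref{lem:stretch} is suited to the case $\epsilon_0=0$, $\epsilon_1=1$. In general, the number of erasures in a window is random even when the states are fixed, and these fluctuations would cost more than a polynomial factor in \eqref{eq:dom}. We avoid them by drawing the randomness of the erasures first, repeating it periodically, and choosing the states afterwards.

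\begin{thm}[Improved Lower Bound]\label{thm:main}
Let $a\in[\tau]$ and $n=\tau+1$. Over every GE channel, every streaming code of delay $\tau$ and rate at least $1-a/n$ satisfies
\[
PEP\ge(2n)^{-11}\max\big\{P_{rand}(n,a)^{4/3},\ P_{rand}(2n,2a)\big\}.
\]
\end{thm}
\bprf
Since $36\cdot50<2^{11}$, by Lemma~\ref{lem:test} and continuity it suffices to prove, under \eqref{eq:interior}, that
\begin{equation}\label{eq:goal}
\max\{p^{4/3},p_2\}\le50n^7\kappa^*.
\end{equation}
As $p_2\le2p$, this holds whenever $p\le25n^7\kappa^*$. By Lemma~\ref{lem:easy} we may thus assume $\beta>1/n$ and $\lambda<1/n^2$. Then $\alpha<1/n^2<\beta$ and $\mu<1$. If $a=\tau$, the all-one process gives $\kappa^*\ge p$. So we may also assume that $\theta=(a+1)/n$ is less than $1$.

\emph{Step 1: Upper bounds on $p$ and $p_2$.} For $z\ge1$ define
\[
\Lambda_0=\bar\alpha(\bar\epsilon_0+\epsilon_0z),\quad
\Lambda_1=\bar\beta(\bar\epsilon_1+\epsilon_1z),\quad
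\Lambda=\max\{\Lambda_0,\Lambda_1\},\quad
d_i=\frac{\epsilon_iz}{\bar\epsilon_i+\epsilon_iz}.
\]
Note that $d_0\le d_1$. For a state word $\sigma$, let $Q_\sigma$ be the law of independent bits with means $d_{\sigma_t}$. Grouping the transition probabilities by runs gives the identity
\begin{equation}\label{eq:tilt}
P(S_1^N=\sigma,E_1^N=e)=\frac{\lambda^{\nu_1(\sigma)}\mu^{\nu_0(\sigma)}}{\alpha+\beta}\;z^{-w(e)}\,Q_\sigma(e)\prod_{t=1}^N\Lambda_{\sigma_t}.
\end{equation}
The fraction in \eqref{eq:tilt} is at most $n\lambda$ for the all-one word. For any other word it is at most $\lambda^{\nu_1(\sigma)}/\bar\alpha\le\frac43\lambda^{\nu_1(\sigma)}$. There are $\binom{N+1}{2\nu}$ words with $\nu$ runs of ones. For $N\le2n$ we have $N+1\le5n/2$, so the sum of these fractions over all nonzero $\sigma$ is at most
\[
n\lambda+\frac43\sum_{\nu\ge1}\frac{(5/2)^{2\nu}(n^2\lambda)^\nu}{(2\nu)!}
\le n^2\lambda\Big(\frac12+\frac43\big(\cosh\tfrac52-1\big)\Big)\le8n^2\lambda.
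\]
Put $F=z^{-(a+1)}\Lambda^n$. The all-zero state word contributes $A_0\le\kappa^*$ to $p$ and at most $2A_0$ to $p_2$. Hence
\begin{equation}\label{eq:upper}
p\le\kappa^*+8n^2\lambda F,\qquad p_2\le2\kappa^*+8n^2\lambda zF^2.
\end{equation}

\emph{Step 2: Choice of $z$.} Since $a+1<n$, we have $F\to\infty$ as $z\to\infty$. Fix $z\ge1$ that minimizes $F$, and call a state $i$ \emph{maximal} if $\Lambda_i=\Lambda$. The derivative of $\ln(z^{-(a+1)}\Lambda_i^n)$ with respect to $\ln z$ is $n(d_i-\theta)$. The right derivative of $F$ is nonnegative, so some maximal state $i'$ has $d_{i'}\ge\theta$.

If $z=1$, only state $0$ is maximal, and so $\epsilon_0\ge\theta$. The mode of $\mathrm{Bin}(n,\theta)$ is $a+1$, and it has probability at least $1/(n+1)$. Then $\kappa^*\ge A_0\ge\pi_0\bar\alpha^\tau/(n+1)\ge1/(4n)$, and \eqref{eq:goal} follows. We may therefore assume $z>1$. The left derivative of $F$ is then nonpositive, so some maximal state $i$ has $d_i\le\theta$.

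\emph{Step 3: Fixing the randomness.} Let $V_1,\dots,V_n$ be independent and uniform on $[0,1]$. For an integer $0\le c\le a+1$, let $D$ be the event that exactly $a+1$ of them are at most $\theta$ and exactly $c$ of them are at most $d_i$. Choose $c$ to maximize $q=P(D)$. Since $a+2\le n$,
\begin{equation}\label{eq:q}
q\ge\frac1{(n+1)(a+2)}\ge\frac2{3n^2}.
\end{equation}
Put $r=a+1-c$ and $G=qz^{-c}\Lambda^n$. Then
\begin{equation}\label{eq:G}
qF=Gz^{-r},\qquad G\le1.
\end{equation}
The inequality holds because
\[
G\le z^{-c}(\bar\epsilon_i+\epsilon_iz)^nP(\mathrm{Bin}(n,d_i)=c)=P(\mathrm{Bin}(n,\epsilon_i)=c).
\]
From now on we condition $V_1^n$ on $D$ and extend it with period $n$. By exchangeability, $(V_t)$ is stationary.

We will construct test processes of the form $Z_t=\mathbf 1\{V_t\le d_{\sigma_t}\}$ for $t\in[n]$. Here $\sigma$ is a random word of maximal states with at most three runs, which may depend on $V$. Whatever this dependence is, any given value $(\sigma,e)$ of the pair $(\sigma,Z_1^n)$ has probability at most $Q_\sigma(e)/q$. On the other hand, $\nu_0(\sigma)\le2$ and $\mu^2/(\alpha+\beta)\ge\beta/2\ge1/(2n)$. So \eqref{eq:tilt} gives
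\[
P(S_1^n=\sigma,E_1^n=e)\ge\frac G{2n}\,\lambda^{\nu_1(\sigma)}z^{c-w(e)}\cdot\frac{Q_\sigma(e)}q.
\]
Summing over $\sigma$, we find that every such test process yields
\begin{equation}\label{eq:transfer}
\kappa^*\ge\frac G{2n}\min\lambda^{\nu_1(\sigma)}z^{c-w(e)},
\end{equation}
where the minimum is over the pairs $(\sigma,e)$ that occur.

\emph{Step 4: The test processes.} If $r=0$, take $Z_t=\mathbf 1\{V_t\le d_i\}$ for all $t$. Every window has $a+1$ erasures, and \eqref{eq:transfer} gives $\kappa^*\ge q\lambda F/(2n)$. By \eqref{eq:upper} and \eqref{eq:q}, $p\le25n^5\kappa^*$, and we are done.

Let $r\ge1$. Then $d_i<\theta\le d_{i'}$, so $i=0$, $i'=1$, and both states are maximal. Set $Z_t=1$ if $V_t\le d_0$, and $Z_t=0$ if $V_t>d_1$. Call the remaining slots \emph{free}. Every window of length $n$ contains the same number $m$ of free slots. This number depends on $V$, and $r\le m\le n$. Choose an $(m,r)$-dense sequence as a function of $m$. Write it along the free slots, starting from a uniformly random phase.

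A time shift rotates $V_1^n$, preserves $m$, and keeps the phase uniform given $V$. So $Z$ is stationary. Given $V$, the expected number of erased free slots in a window is a fraction with denominator at most $2m$ that exceeds $r-1$. Therefore
\[
\mathbb E\,w(Z_1^n)\ge c+r-1+\frac1{2n}=a+\frac1{2n},
\]
and $Z$ is a test process.

Let $y\in\{0,1\}^m$ be the word written on the free slots of $[n]$. Extend it to a word $\sigma\in\{0,1\}^n$ without creating new runs. Then $Z_t=\mathbf 1\{V_t\le d_{\sigma_t}\}$ on $[n]$, $\nu_1(\sigma)=\nu_1(y)$, and $w(Z_1^n)=c+w(y)$. Apply \eqref{eq:transfer} to the two sequences of Lemma~\ref{lem:stretch}, with $x$ defined by $z^{-x}=\lambda$. Using \eqref{eq:G}, we get
\[
2n\kappa^*\ge G(\lambda z^{-r})^{4/3}\ge(q\lambda F)^{4/3},\qquad
2n\kappa^*\ge G\lambda z^{1-2r}\ge q^2\lambda zF^2.
\]
Substituting into \eqref{eq:upper} and using \eqref{eq:q},
\[
p\le\kappa^*+12n^4(2n\kappa^*)^{3/4}\le21n^{19/4}(\kappa^*)^{3/4},\qquad p_2\le(2+36n^7)\kappa^*.
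\]
Since $21^{4/3}n^{19/3}\le50n^7$ for $n\ge2$, this proves \eqref{eq:goal}.
\eprf

\subsubsection*{Consequence for the choice of $a,b$}
The design rule of \cite{Vajha} selects the ESC of highest rate whose BEP is guaranteed to be at most a threshold $P_{Th}$. Suppose that some streaming code of delay $\tau$ and rate $1-a/n$ has $PEP\le(2n)^{-11}P_{Th}^{4/3}$. By Theorem~\ref{thm:main}, the $(a,a,\tau)$ ESC then meets the threshold, and the rule returns at least this rate. We have not optimized the power $11$. The comparison is informative when $\log(1/P_{Th})$ is large relative to $\log n$, and it is weak for the moderate parameters plotted in \cite{Vajha}.

\section{Improving on ESCs over GE channel}\label{sec:esc}

Equality in \eqref{eq:square} requires $x=2r=m$. This suggests a channel on which half a window of bad states defeats the MDS code, and on which starting a burst is as unlikely as sustaining it for a whole window. We now build such a channel for any rational rate. The code repeats part of each message near its deadline, an idea taken from the burst-correcting codes of \cite{Martinian,Badr}.

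\begin{thm}\label{thm:example}
Let $R\in(0,1)$ be rational and let $\delta\in(0,1)$. There are constants $0<\epsilon_0<\epsilon_1<1$ such that, for infinitely many $n=\tau+1$, the following hold over the GE$(\exp(-\sqrt n),\,n^{-1/2},\,\epsilon_0,\,\epsilon_1)$ channel.
\begin{enumerate}
\item Some streaming code of rate $R$ and delay $\tau$ has $PEP\le\exp\big(-(2-\delta)\sqrt n\big)$.
\item For all $N\ge1$ and $a\le(1-R)N$, we have $P_{rand}(N,a)\ge\exp\big(-(1+\delta)(1+\frac N{2n})\sqrt n\big)$.
\item For all $1\le a\le b\le\tau$ with $R_{opt}\ge R$ and all $N\ge n$, we have
\[
P_{ESC}(N,a,b,\tau)\ge\exp\big(-\tfrac32(1+\delta)\sqrt n\big).
\]
\end{enumerate}
\end{thm}
\bprf
Let $\Delta=\frac12\min\{R,1-R\}$ and $\xi=\delta\Delta/4$, and set
\[
\epsilon_0=1-R-\Delta-\xi,\qquad\epsilon_1=1-R+\Delta-\xi.
\]
Fix a positive integer $T$ with $3/(T+2)<\delta$. Let $n=(T+2)\ell$, where $\ell$ is large and both $k=R\ell$ and $k'=\Delta\ell$ are integers. For large $n$ we have $0<\rho\le\bar\beta$ and $\alpha\le\pi_1\le\alpha\sqrt n$.

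1) Messages have $k$ bits, and packets are elements of $\mathbb F_{2^\ell}$. Divide time into frames of $\ell$ slots. The messages of frame $j-1$ supply the $k$ coefficients of a polynomial $f_j$ over $\mathbb F_{2^\ell}$, and $f_j=0$ for $j\le1$. Write
\[
f_j(x)=\tilde f_j(x)+x^{k-k'}g_j(x),\qquad\deg\tilde f_j<k-k',\quad\deg g_j<k'.
\]
Frame $j$ carries the values of $f_j(x)+x^kg_{j-T}(x)$ at $\ell$ distinct points. We decode $f_j$ at the end of frame $j+T$, so the delay is at most $n-1$.

Any $k+k'$ packets of frame $j$ determine both $f_j$ and $g_{j-T}$. If frames $j-T$ and $j+T$ each deliver $k+k'$ packets, they reveal $g_{j-T}$ and $g_j$. Any $k-k'$ packets of frame $j$ then determine $f_j$. (Frame $j-T$ is not needed if $j-T\le1$.)

Call a frame \emph{typical} if it delivers at least $k-k'$ packets, and at least $k+k'$ packets in case all its states are good. By Hoeffding's inequality, applied given the states, a frame is atypical with probability at most $\exp(-2\xi^2\ell)$. If the three frames are typical, a failure requires a bad state in frame $j$ and another in frame $j-T$ or $j+T$. For $t>s$ we have $P(S_s=S_t=1)=\pi_1(\pi_1+\pi_0\rho^{t-s})$. Therefore
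\[
PEP\le3\exp(-2\xi^2\ell)+2\ell^2\pi_1\Big(\pi_1+\exp\Big(-\frac{T-1}{T+2}\sqrt n\Big)\Big).
\]
For large $n$ this is at most $\exp(-(2-\delta)\sqrt n)$.

2) Let $\phi=\frac12+\frac\delta4$. The first $\lceil\phi N\rceil$ states are all bad with probability at least $\alpha\bar\beta^{\phi N}$. Given any such state word, the mean of $w(E_1^N)/N$ is at least $\epsilon_0+2\Delta\phi=1-R+\xi$. This ratio is at most $1$, so it exceeds $1-R$ with probability at least $\xi$. Thus $P_{rand}(N,a)\ge\xi\alpha\bar\beta^{\phi N}$. Since $-\ln\bar\beta=(1+o(1))n^{-1/2}$, the claim follows for large $n$, uniformly in $N$.

3) From $R\le R_{opt}\le1-a/n$ we get $a\le(1-R)n$. The first window violates the DCSW constraint if $w(E_1^n)>a$ and $E_1=E_n=1$. Given the states, the event $E_1=E_n=1$ has probability at least $\epsilon_0^2$, and conditioning on it can only increase the probability that $w(E_1^n)>a$. The argument for part 2) now gives $P_{ESC}(N,a,b,\tau)\ge\epsilon_0^2\xi\alpha\bar\beta^{\phi n}$, which suffices for large $n$.
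\eprf

All the exponents here are of order $\sqrt n$, so polynomial factors are negligible. Letting $\delta\to0$, parts 1) and 2) show that Theorem~\ref{thm:main} fails, for any polynomial factor, if $4/3$ or the length ratio $2$ is replaced by a smaller constant. Part 3) shows that optimizing over $(a,b)$ recovers none of the gain in the exponent. This is a statement about the guarantee $P_{ESC}$ supplied by the DCSW model. A particular ESC may correct further patterns.

\begin{note}
The ratio $4/3$ is nearly attained at small fixed delays as well. Let $\tau$ be odd and $a=n/2$, and use $X_t=(U_t,U_{t-\tau})$ over GE$(u^\tau,1-u,0,1)$ with $0<u\le\frac12$. Then $u^\tau\le\pi_1\le2u^\tau$. So $PEP\le\pi_1(\pi_1+u^\tau)\le6u^{2\tau}$, while $P_{rand}(n,a)\ge\pi_1u^{n/2}\ge u^{(3\tau+1)/2}$. Hence
\[
PEP\le6\,P_{rand}(n,a)^{4\tau/(3\tau+1)}.
\]
At $\tau=11$ the exponent is already $22/17>1.29$.
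\end{note}

\section{Streaming Codes over a Three-State channel}\label{sec:three}

With one more state, both parts of Theorem~\ref{thm:main} break down. The exponent $2$ of Theorem~\ref{thm:rev} cannot be lowered, even if the MDS code is allowed any fixed multiple of the delay.

\begin{thm}\label{thm:three}
For every $\delta\in(0,1)$ and $L\ge1$ there are a rational $R\in(0,1)$ and a constant $c>0$ with the following property. For infinitely many $n$ there are a reversible three-state channel and a streaming code of rate $R$ and delay $n-1$ such that
\[
PEP\le\exp\big(-(2-\delta)c\sqrt n\big),\qquad P_{rand}(N,a)\ge\exp(-c\sqrt n)
\]
for all $n\le N\le Ln$ and $a\le(1-R)N$.
\end{thm}
\bprf
Fix a positive integer $J$ with $2J-1\ge(2-\delta)(J+3)$. Let $T=4J$, and fix a positive rational $R\le1/(2L(2T+3)^2)$. Let $n=(2T+2)\ell$, where $\ell$ is large and $k=R\ell$ is an integer.

State $1$ erases every packet, and state $2$ erases none. State $0$ delivers a packet with probability $v=R/(1-(2T+2)R)$. The chain moves from $0$ to $2$, and from $2$ to $0$, with probability $\gamma=\exp(-J\sqrt\ell)$. It moves from $2$ to $1$ with probability $\alpha=\exp(-\sqrt\ell)$, and from $1$ to $2$ with probability $\beta=\ell^{-1/2}$. Otherwise it stays where it is. This is a birth-and-death chain, so it is reversible, and $\pi_1\ge\alpha/3$.

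Use the frames, packets and polynomials $f_j$ from the proof of Theorem~\ref{thm:example}. Send the $k$ coefficients of $f_j$ uncoded in each of the frames $j,\dots,j+2T$. This occupies $(2T+1)k$ slots per frame. The other slots of frame $j+T$ carry values of $f_j$ at distinct points.

Suppose that frame $j+T$ avoids state $1$. The expected number of values it delivers is then at least $v(1-(2T+1)R)\ell=k+vR\ell$. By Hoeffding's inequality, decoding fails with probability $\exp(-\Omega(\ell))$. Suppose instead that frame $j+T$ visits state $1$. A failure requires that none of the $T$ frames on either side of it is spent entirely in state $2$. There are two cases.
\begin{enumerate}
\item State $0$ occurs on both sides. The chain then leaves and re-enters state $0$ within $n$ slots, which has probability at most $(n\gamma)^2$.
\item State $0$ does not occur on one side. Each of the $T$ frames on that side then visits state $1$. Given the states up to the end of any frame $i$, frame $i+2$ visits state $1$ with probability at most $\bar\beta^\ell+2\ell\alpha\le(2\ell+1)\exp(-\sqrt\ell)$. Using every second frame, this case has probability at most $2(2\ell+1)^{2J}\exp(-2J\sqrt\ell)$.
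\end{enumerate}
Hence $PEP\le\exp(-(2J-1)\sqrt\ell)$ for large $\ell$.

For the MDS code, let $\phi=(2T+3)R$. Consider the state word that spends $\lceil\phi N\rceil$ slots in state $1$, then one slot in state $2$, and the remaining slots in state $0$. By the choice of $R$, we have $-\phi N\ln\bar\beta\le2\beta\phi N\le\sqrt\ell$. So this word has probability at least
\[
\pi_1\bar\beta^{\phi N}\beta\gamma\bar\gamma^N\ge\exp\big(-(J+2)\sqrt\ell-O(\log\ell)\big).
\]
Given this word, the expected number of delivered packets is at most $1+v(1-\phi)N$, and $v(1-\phi)<R$. By Markov's inequality, fewer than $RN$ packets are delivered with probability bounded away from zero. Thus $P_{rand}(N,a)\ge\exp(-(J+3)\sqrt\ell)$ for large $\ell$. Take $c=(J+3)/\sqrt{2T+2}$.
\eprf

\section{Conclusion}\label{sec:concl}

Up to factors polynomial in the delay, a streaming code without feedback can improve the loss exponent of an MDS code over a GE channel by a factor of at most $4/3$, and doubling the MDS length removes the advantage. Both constants are sharp, and the guarantee of the DCSW model can fall short by the full factor $4/3$. For reversible channels in general the sharp factor is $2$. The best polynomial factor in Theorem~\ref{thm:main} remains open, as does the sharp exponent for reversible channels at a fixed rate.

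\begin{thebibliography}{99}
\bibitem{gilbert} E.~N. Gilbert, ``Capacity of a burst-noise channel,'' \emph{Bell Syst. Tech. J.}, vol.~39, 1960.
\bibitem{elliott} E.~O. Elliott, ``Estimates of error rates for codes on burst-noise channels,'' \emph{Bell Syst. Tech. J.}, vol.~42, 1963.
\bibitem{Badr} A.~Badr, P.~Patil, A.~Khisti, W.-T. Tan, and J.~Apostolopoulos, ``Layered constructions for low-delay streaming codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017; arXiv:1308.3827.
\bibitem{Fong} S.~L. Fong, A.~Khisti, B.~Li, W.-T. Tan, X.~Zhu, and J.~Apostolopoulos, ``Optimal streaming codes for channels with burst and arbitrary erasures,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019; arXiv:1801.04241.
\bibitem{Krishnan} M.~N. Krishnan and P.~V. Kumar, ``Rate-optimal streaming codes for channels with burst and isolated erasures,'' in \emph{Proc. IEEE ISIT}, 2018; arXiv:1801.05919.
\bibitem{Vajha} M.~Vajha, V.~Ramkumar, M.~Jhamtani, and P.~V. Kumar, ``On the performance analysis of streaming codes over the Gilbert-Elliott channel,'' arXiv:2005.06921, 2020.
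\bibitem{Pinsker} M.~S. Pinsker, ``Bounds on the probability and of the number of correctable errors for nonblock codes,'' \emph{Probl. Peredachi Inf.}, vol.~3, 1967.
\bibitem{Sahai} A.~Sahai, ``Why do block length and delay behave differently if feedback is present?'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008; arXiv:cs/0610138.
\bibitem{Leong} D.~Leong, A.~Qureshi, and T.~Ho, ``On coding for real-time streaming under packet erasures,'' in \emph{Proc. IEEE ISIT}, 2013.
\bibitem{Martinian} E.~Martinian and C.-E.~W. Sundberg, ``Burst erasure correction codes with low decoding delay,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
\bibitem{Huang} K.~Huang, W.~Guan, X.~Wang, J.~Zhang, and K.~Cai, ``On the analysis of random linear streaming codes in stochastic channels,'' arXiv:2509.01894, 2025.
\bibitem{Su} P.-W. Su, Y.-C. Huang, S.-C. Lin, I.-H. Wang, and C.-C. Wang, ``Random linear streaming codes in the finite memory length and decoding deadline regime, Part I: Exact analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
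\bibitem{Robust} A.~Badr, A.~Khisti, W.-T. Tan, and J.~Apostolopoulos, ``Robust streaming erasure codes based on deterministic channel approximations,'' in \emph{Proc. IEEE ISIT}, 2013; arXiv:1305.3596.
\bibitem{Bhatnagar} S.~Bhatnagar, B.~Chakraborty, and P.~V. Kumar, ``On streaming codes for simultaneously correcting burst and random erasures,'' arXiv:2405.06621, 2024.
\end{thebibliography}

\end{document}
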